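# Parallel dynamics of Ising spin systems on symmetric finitely connected random graphs at arbitrarily long times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatchett *et al* derived a closed equation for the single-spin path probabilities of random bond Ising models on Poissonian graphs. It is exact when the system size diverges at fixed time. We study longer times, for symmetric graphs, positive temperature, independent initial spins and bonds with a finite fourth moment. The answer is governed by $\rho=c\langle\tanh^2(\beta J/c)\rangle_J$, where $c$ is the mean connectivity. For even bond distributions in zero field, we prove that the equation gives every single-site correlation function uniformly over all times if $\rho<1$, and that this fails if $\rho>1$. For general bonds and any constant field, we prove that if $\rho<1$ every long-time limit point of the solution is an exact replica symmetric state of period at most two. The original analysis reached the replica symmetric equation through an ansatz, and to leading order in $1/c$.

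## 1. Introduction

The statics of spin glasses on sparse random graphs is described at high temperature by a distribution of effective fields, which solves the replica symmetric (RS) equation [1–3]. Hatchett *et al* [4] found a dynamical counterpart: for synchronous updates, the probability of a single-spin path in a given field path obeys a closed equation. Their theory has been extended to other graph ensembles and to continuous time [5–7], and equations of this type are now rigorously established on bounded time intervals [8, 9].

Two questions remain. Does the equation still describe a finite system once signals have travelled around the loops of the graph? And where does its solution go as $t\to\infty$? Questions of the second kind are listed as open in [10]. The limits of large size and large time are known to commute for linear diffusions on a cycle [11]. For spin systems, the link with the RS equation has rested on an ansatz for the stationary state [4, 6]. Free energy arguments show that reversible dynamics on a tree approaches the set of Gibbs measures [12], but beyond the uniqueness threshold this set is very large. The limit has been identified for ferromagnets with sufficiently biased initial states [13].

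Related work concerns sampling. Sequential dynamics of diluted spin glasses mixes rapidly when the couplings are below a small multiple of $c^{-1/2}$, and the spin glass transition is conjectured to be the true threshold [14]. Recent preprints reach the corresponding threshold for the spectral gap of the fully connected model, and for the existence of a local sampler on regular trees [15, 16]. These results do not answer our questions. A mixing time that grows with the system size leaves the intermediate times uncontrolled, and the existence of a sampler does not identify the limit of a given dynamics.

In this paper we address both questions for symmetric graphs, where the retarded self-interaction is fully present, at every mean connectivity. Section 3 states the results. Section 4 shows that long-time limits are Gibbs measures. Section 5 contains the main new step: for $\rho<1$, a local rule of any range that nearly solves the static cavity equations has almost no reaction field. This forces the limits to be replica symmetric. Section 6 transfers the result to finite spin glasses in zero field at all times, and shows that the threshold is sharp. Two estimates are proved in appendices.

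## 2. Model definitions

Let $G$ be the random graph on $N$ sites in which each pair is joined independently with probability $c/N$. This is the case $\epsilon=1$ of [4]. The edges carry independent bonds $J_{ij}$ with law $\tilde P$, which we regard as part of $G$. Throughout, $\langle J^4\rangle_J<\infty$, $0<\beta<\infty$, and the external field $\theta$ is constant. We put

$$K_{ij}=\beta J_{ij}/c,\qquad a_{ij}=\tanh K_{ij},\qquad b=\beta\theta,\qquad \rho=c\langle a^2\rangle_J .$$

The initial spins are independent of each other and of $G$, with mean $m_0\in[-1,1]$. They evolve according to

$$\mathrm{Prob}[\sigma(t+1)=\sigma'\,|\,\sigma(t)=\sigma]=\prod_i\frac{\exp[\sigma_i'(b+\sum_{j\sim i}K_{ij}\sigma_j)]}{2\cosh(b+\sum_{j\sim i}K_{ij}\sigma_j)}. \tag{1}$$

For given $G$, let $p_t$ be the law of $\sigma(t)$ and $p_\infty$ the stationary law. Brackets denote averages over the process, a bar denotes the average over $G$, and $\mathbb E$ averages over everything. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy.

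Let $\mathcal T$ be the Galton–Watson tree with root $o$, Poisson($c$) offspring and bonds drawn from $\tilde P$. The subtree descending from $v$ is $\mathcal T_v$. A quantity attached to a site or an edge is *local* if it depends only on a neighbourhood of fixed radius and the variables it carries. We generate the dynamics from independent random seeds at the sites, so that $\sigma_i(t)$ is local for each $t$.

We use three standard facts about local convergence (see [9, 17]).

- The rooted graphs $(G,1)$ and $(\mathcal T,o)$ can be coupled so that balls of any fixed radius agree with probability tending to one.
- Site averages of bounded local functions of $G$ and of independent marks converge in probability.
- Local limits of $G$ decorated with spins, and their weak limits, are unimodular. Hence a property that holds almost surely at the root holds almost surely at every vertex.

## 3. The macroscopic equation and its range of validity

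For symmetric graphs the main result of [4] is the following equation for the probability of a path $\boldsymbol\sigma$ in an additional field path $\boldsymbol\theta'$:

$$
\begin{aligned}
P(\boldsymbol\sigma|\boldsymbol\theta')={}&\frac{1+m_0\sigma(0)}2\sum_{k\ge0}\frac{e^{-c}c^k}{k!}\prod_{l\le k}\Big\{\int\!\tilde P(dJ_l)\sum_{\boldsymbol\sigma_l}P\big(\boldsymbol\sigma_l\big|J_l\boldsymbol\sigma/c\big)\Big\}\\
&\times\prod_{t\ge0}\frac{e^{\beta\sigma(t+1)[\theta+\theta'(t)+\sum_lJ_l\sigma_l(t)/c]}}{2\cosh\beta[\theta+\theta'(t)+\sum_lJ_l\sigma_l(t)/c]} .
\end{aligned}\tag{2}
$$

It determines paths up to time $t+1$ from paths up to time $t$, so its solution is unique. That solution is the law of the root path when (1) is run on $\mathcal T$ with $\boldsymbol\theta'$ added at the root. Indeed, for a fixed root path, summing the joint path probability over the subtrees gives the factors in braces. Let $m(t)$ and $C(t,t')$ be the means of $\sigma(t)$ and $\sigma(t)\sigma(t')$ under $P(\cdot|\mathbf 0)$.

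### 3.1. Finite systems at all times

The largest error made by (2) in a $k$-time correlation is

$$\Delta_N^{(k)}=\sup_{t_1,\dots,t_k\ge0}\Big|\,\overline{\langle\sigma_1(t_1)\cdots\sigma_1(t_k)\rangle}-\sum_{\boldsymbol\sigma}P(\boldsymbol\sigma|\mathbf 0)\,\sigma(t_1)\cdots\sigma(t_k)\Big| .$$

Neither the times nor their separations are restricted in terms of $N$.

**Theorem 1.** *Let $\theta=0$, and let $m_0$ be arbitrary.*

*(a) If $\tilde P$ is even and $\rho<1$, then $\Delta_N^{(k)}\to0$ as $N\to\infty$, for every $k$. Moreover,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}N^{-1}\,\overline{D(p_t\|p_\infty)}=0. \tag{3}$$

*(b) If $\rho>1$, then $\liminf_{N\to\infty}\Delta_N^{(2)}>0$, whether or not $\tilde P$ is even.*

For even $\tilde P$, the line $\rho=1$ is the spin glass transition [1, 3]. For $\pm J$ bonds, part (a) covers $|a|<c^{-1/2}$, whereas the uniqueness threshold of the tree is $|a|=c^{-1}$.

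### 3.2. The long-time solution

Two consecutive configurations form a single configuration on the double cover $\hat G$. This graph has vertices $(i,\ell)$ in two *layers* $\ell=0,1$. Each edge $ij$ of $G$ joins $(i,0)$ to $(j,1)$ and $(i,1)$ to $(j,0)$, with coupling $K_{ij}$. We define $X(t)$ by

$$X_{(i,0)}(t)=\sigma_i(t),\qquad X_{(i,1)}(t)=\sigma_i(t+1).$$

The cover $\hat{\mathcal T}$ consists of two disjoint copies of $\mathcal T$.

Let $u_K(h)=\operatorname{artanh}(\tanh K\tanh h)$. Then $|u_K|\le|K|$, $|u_K'|\le|\tanh K|$ and $|u_K''|\le\frac12$. A *cavity solution* is a pair $\phi=(\phi_0,\phi_1)$ of measurable functions of a rooted tree with bonds such that, almost surely,

$$\phi_\ell(\mathcal T)=b+\sum_{v\sim o}u_{K_{ov}}\big(\phi_{1-\ell}(\mathcal T_v)\big). \tag{4}$$

The subtrees are independent, so the laws $W_\ell$ of $\phi_\ell(\mathcal T)$ obey the RS equation

$$W_\ell(h)=\sum_{k\ge0}\frac{e^{-c}c^k}{k!}\int\prod_{l\le k}\tilde P(dJ_l)\,W_{1-\ell}(dh_l)\;\delta\Big[h-b-\sum_{l\le k}u_{\beta J_l/c}(h_l)\Big]. \tag{5}$$

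A cavity solution defines a Gibbs measure $\nu^\phi$ on $\hat{\mathcal T}$. Its marginal on generations $0,\dots,r$ is the Ising measure in which, for each $v$ in generation $r$, the field $b$ at $(v,\ell)$ is replaced by $\phi_\ell(\mathcal T_v)$. For $b=0$, the solution $\phi=0$ gives the paramagnetic state $\nu^0$.

**Theorem 2.** *Let $\rho<1$, and let $\tilde P$, $\theta$ and $m_0$ be otherwise as in section 2. Every divergent sequence of times has a subsequence $t_k$ along which $(\mathcal T,X(t_k))$ converges in law. Given $\mathcal T$, the limit has law $\nu^\phi$ for some cavity solution $\phi$, and this law has trivial tail. The solution $P(\cdot|\mathbf 0)$ of (2), shifted by $t_k$, converges to the law of the root path started from layer $0$ of $\nu^\phi$. In particular,*

$$\lim_k m(t_k+s)=\int W_{s\bmod 2}(dh)\tanh h,\qquad \lim_{s\to\infty}\lim_kC(t_k,t_k+2s)=\int W_0(dh)\tanh^2h. \tag{6}$$

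*If $\tilde P$ is even, the cavity solution is unique, $\phi_0=\phi_1$, and no subsequence is needed. If also $\theta=0$, the limit is $\nu^0$.*

Thus (5) holds without the $O(1/c)$ remainder of [4]. The theorem includes ferromagnetically ordered phases. For the ferromagnet examined numerically in [4], with $c=5$ and temperatures $0.5$ and $0.8$, unit bonds give $\rho\approx0.72$ and $\rho\approx0.30$.

## 4. Entropy production and Gibbs states

This section holds for all $\rho$. It adapts the free energy method of Holley and Shriver [12].

### 4.1. Approach to local equilibrium

Let $\pi$ be the Ising measure on $\hat G$ with couplings $K$ and field $b$. The conditional law of either layer given the other is (1), and each layer has law $p_\infty$ [18]. Hence

$$D_t:=D(p_t\|p_\infty)=D(\mathrm{Law}\,X(t)\,\|\,\pi).$$

Since $D_0\le-\log\min\pi$, we have $\overline{D_0}\le CN$.

For a vertex $v$ of $\hat G$ with neighbour set $\partial v$, and a vertex set $A$, define the *defect* of $X=X(t)$ by

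$$d_t(v,A)=\Big\langle D\Big(\mathrm{Law}\big(X_v\,\big|\,X_{(A\cup\partial v)\setminus v}\big)\,\Big\|\,\pi(\,\cdot\,|X_{\partial v})\Big)\Big\rangle .$$

By convexity it increases with $A$. Let $S_p$ contain each vertex independently with probability $p$.

**Lemma 1.** *For $0<p<1$, $\;\sum_v\mathbb E_S\,d_t(v,S_p)\le(D_t-D_{t+1})/(1-p)$.*

*Proof.* The defect vanishes on layer 1. By the chain rule, $D_t-D_{t+1}$ is the mean relative entropy of layer 0, given layer 1, with respect to the product measure (1). Expand this again by the chain rule, ordering the vertices by independent uniform labels. The result is

$$D_t-D_{t+1}=\int_0^1dp'\sum_{v\in\text{layer }0}\mathbb E_S\,d_t(v,S_{p'}\cup\text{layer }1).$$

Restrict the integral to $p'\ge p$ and use monotonicity. ∎

If $B$ is a ball around $v$, then $\mathbb E_Sd_t(v,S_{1/2})\ge2^{-|B|}d_t(v,B)$. Summing Lemma 1 over $t$ and applying Fatou's lemma as $N\to\infty$, we obtain on the tree

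$$\sum_t\mathbb E\big[2^{-|B|}d_t(v,B)\big]<\infty,\qquad v=(o,\ell).$$

So $d_t(v,B)\to0$ almost surely. The laws of $(\mathcal T,X(t))$ are tight. Since the law of $\mathcal T$ is fixed, their weak convergence extends to all bounded local functions. By Pinsker's inequality, every limit point satisfies the single-site Gibbs condition at $(o,0)$ and $(o,1)$, and by unimodularity it does so everywhere. Therefore *every limit point is, given $\mathcal T$, a Gibbs measure on $\hat{\mathcal T}$.*

### 4.2. Dynamics within a Gibbs state

**Lemma 2.** *Let $\nu$ be a Gibbs measure on $\hat{\mathcal T}$, and start (1) from layer 0 of a sample. For every bounded function $g$ of layer 0, the conditional mean of $g(\sigma(2s))$ given $\sigma(0)$ tends to $\nu(g|\mathrm{tail})$ in $L^2(\nu)$ as $s\to\infty$.*

*Proof.* The conditional mean is $(\Pi_0\Pi_1)^sg$, where $\Pi_\ell$ is conditional expectation given layer $\ell$. By von Neumann's theorem on alternating projections, it converges to the projection of $g$ on the functions that are almost surely measurable with respect to each layer separately.

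Spin flips preserve $\nu$-null sets. Such a function is therefore almost surely invariant under every finite set of flips, so it is tail measurable. Conversely, given one layer, the spins of the other are independent. By Kolmogorov's zero–one law, a tail function is thus determined by either layer. ∎

## 5. Replica symmetry of the long-time solution

In this section $\rho<1$.

### 5.1. Absence of a reaction field

To compare the system with and without a given edge, fix $\lambda\in(\rho,1)$ and put $c^+=c/\lambda$ and $\rho^+=\rho/\lambda<1$. Let $G^+$ be the random graph of mean degree $c^+$, with bonds drawn from $\tilde P$. Each edge is independently open ($\omega_e=1$) with probability $\lambda$, and closed ($\omega_e=0$) otherwise. The open edges form $G$.

For fields on the directed edges of $G^+$, define the cavity map and a seminorm by

$$(\Gamma h)_{v\to w}=b+\sum_{z\sim v,\,z\ne w}\omega_{zv}\,u_{K_{zv}}(h_{z\to v}),\qquad \|h\|^2=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_eh_e^2 .$$

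Let $Y_{v\to w}=|b|+\sum_{z\sim v}|K_{zv}|$, with the sum taken in $G^+$. Our moment assumption gives $\|Y^2\|<\infty$. We call $h$ *admissible* if $|h_e|\le Y_e$ and $h_e$ is a local function of $G^+$, $\omega$ and the seeds. Let $\nabla h_e$ be the change in $h_e$ when the edge $e$ itself is switched from closed to open.

**Proposition 3.** *For every sufficiently large $n$ there is $\delta_n>0$ such that each admissible $h$ with $\|\Gamma^nh-h\|\le\delta_n$ satisfies $\|\nabla h\|\le C/n$. The constant $C$ is independent of $n$, and neither $C$ nor $\delta_n$ depends on $h$ or its radius.*

The *branch* of $e$ consists of the edges $e_0,\dots,e_{n-1}$ of all non-backtracking paths $e_0,\dots,e_n=e$. The weight of such a path is $\prod_{k<n}|a_{e_k}|$. The following lemma is proved in appendix A.

**Lemma 4.** *There is a constant $C_0>0$ with the following property. Put $M=e^{C_0n}$. For large $n$, the directed edges can be classified as good or bad, using only $G^+$ and its bonds, so that:*

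1. *the branch of a good edge is a tree with at most $M$ edges;*
2. *$\|1_{\rm bad}\|$ decays faster than any exponential in $n$;*
3. *every vector $\zeta$ with at most $N/M^2$ non-zero entries satisfies $|\Lambda\zeta|_2\le(4/n)|\zeta|_2$. Here $\Lambda(e,f)$ is the weight of the path $f=e_0,\dots,e_n=e$ if it exists and $e$ is good, and is zero otherwise.*

*Proof of Proposition 3.* We vary continuously the amount of resampled randomness, a device used for local algorithms in [19].

Declare each edge *hidden* independently with probability $\eta$. Let $\mathcal E$ contain all information, including which edges are hidden, except the states $\omega_e$ of the hidden edges. Put

$$\bar h=\mathbb E[h|\mathcal E],\qquad \xi=h-\bar h,\qquad \kappa(\eta)=\|\xi\| .$$

Then $\kappa(0)=0$. The quantity $\kappa(\eta)^2$ is an expectation on the limiting tree, and for a given neighbourhood it is a polynomial in $\eta$. By dominated convergence, $\kappa$ is continuous. Define

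$$R=\Gamma^nh-\Gamma^n\bar h,\qquad V=\Gamma^n\bar h-\mathbb E[\Gamma^n\bar h|\mathcal E].$$

Subtracting a conditional mean does not increase the norm, so

$$\|\xi-V\|\le\|R\|+\delta_n. \tag{7}$$

*Step 1: the direct effect of hidden edges.* Edges whose neighbourhood is not a tree form a vanishing fraction, and do not contribute to the seminorm because $\|Y^2\|<\infty$. For any other $e$, switching an edge $f$ of its branch changes $(\Gamma^n\bar h)_e$ by at most $|K_f|$ times the product of $|a|$ strictly between $f$ and $e$.

By the Efron–Stein inequality, $\mathbb E[V_e^2|\mathcal E]$ is at most the sum of the squares of these bounds over hidden $f$. This sum is independent of whether $e$ is hidden. Hence

$$\|V\|\le C_1\sqrt\eta,\qquad \|V1_{\rm hidden}\|\le C_1\eta,\qquad C_1^2=1+\frac{(c^+)^2\langle K^2\rangle_J}{1-\rho^+}. \tag{8}$$

*Step 2: the indirect effect.* Put $\kappa_*=M^{-6}$. We claim that, for large $n$,

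$$\kappa(\eta)\le\kappa_*\ \text{ and }\ \eta\le\kappa_*^2\quad\Longrightarrow\quad\|R\|\le13\kappa_*/n. \tag{9}$$

Since $|R|\le2Y$, events of vanishing probability can be ignored. By Lemma 4(2) and Cauchy–Schwarz, bad edges contribute $o(\kappa_*/n)$.

Let $\tau=2M\kappa_*$, and write $\xi=\xi'+\xi''$, where $\xi''$ keeps the entries of modulus greater than $\tau$. The number of these entries, divided by $N$, converges in probability to a limit at most $\kappa^2/\tau^2\le1/(4M^2)$. Lemma 4(3) therefore applies to $\xi''$ with high probability.

If $e$ is good and its branch has no hidden edge, let $\Lambda'(e,f)$ be the derivative of $(\Gamma^nh)_e$ with respect to $h_f$, evaluated at $\bar h$. Otherwise set $\Lambda'(e,f)=0$. This matrix is $\mathcal E$-measurable, and $|\Lambda'|\le\Lambda$ entrywise. For good $e$,

$$|R_e-(\Lambda'\xi)_e|\le2(\Lambda|\xi''|)_e+M^3\tau^2+M\tau\,1[\text{the branch of $e$ has a hidden edge}]. \tag{10}$$

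To see this, note that removing $\xi''$ changes each of $(\Gamma^nh)_e$ and $(\Lambda'\xi)_e$ by at most $(\Lambda|\xi''|)_e$. Along the segment from $\bar h$ to $\bar h+\xi'$, every field computed in the branch, and the output at $e$, has first derivative at most $M\tau$. The second derivative at $e$ is thus at most $\frac12M(M\tau)^2$. Taylor's formula gives (10).

The last two terms of (10) have norms $O(M^5\kappa_*^2)$ and $O(M\tau\sqrt{M\eta})$. Both are $o(\kappa_*/n)$.

To bound $\Lambda'\xi$, condition on $\mathcal E$ and reveal the hidden states one at a time. This writes $\xi$ as a sum of orthogonal martingale differences $\xi^{(g)}$. Each $\xi^{(g)}$ is supported in a ball of fixed radius around the edge $g$. With high probability all such balls have $o(N)$ edges, since their sizes have bounded second moments. On this $\mathcal E$-measurable event, Lemma 4(3) gives

$$\mathbb E\big[|\Lambda'\xi|_2^2\,\big|\,\mathcal E\big]=\sum_g\mathbb E\big[|\Lambda'\xi^{(g)}|_2^2\,\big|\,\mathcal E\big]\le(4/n)^2\,\mathbb E\big[|\xi|_2^2\,\big|\,\mathcal E\big].$$

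Altogether $\|R\|\le12\kappa/n+o(\kappa_*/n)$, with an error term independent of $h$. This proves (9).

*Step 3: continuity.* Choose $\delta_n=\kappa_*/n$ and $\sqrt{\eta_*}=\kappa_*/(2C_1)$. For $\eta\le\eta_*$, equations (7)–(9) show that $\kappa(\eta)\le\kappa_*$ implies

$$\kappa(\eta)\le(\tfrac12+\tfrac{14}n)\kappa_*<\kappa_* .$$

The continuous function $\kappa$ starts at zero, so it cannot reach $\kappa_*$ on $[0,\eta_*]$. Thus (9) applies at $\eta_*$.

For a hidden edge $e$, conditioning on all variables other than $\omega_e$ can only reduce the mean conditional variance of $h_e$. At $\eta=\eta_*$ we conclude that

$$\sqrt{\eta_*\lambda(1-\lambda)}\;\|\nabla h\|\le\|\xi1_{\rm hidden}\|\le C_1\eta_*+14\kappa_*/n .$$

Dividing by $\sqrt{\eta_*}$ gives $\|\nabla h\|\le C/n$. ∎

### 5.2. Proof of Theorem 2

Choose $t_k$ so that $(\mathcal T,X(t_k))$ converges. By section 4.1, the limit has a Gibbs law $\nu$ given $\mathcal T$.

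Given a spin configuration $\sigma$, let $h^r$ be the result of $r$ cavity iterations started from infinite fields $h^0_{v\to w}$ of sign $\sigma_v$, with $u_K(\pm\infty)=\pm K$. Define the root field $h_o^r$ in the same way, with no neighbour left out at the last step.

First let $\sigma$ be layer 0 of $\nu$, and let $r\equiv\ell\pmod2$. Then $\tanh h_o^r$ is the conditional mean of $X_{(o,\ell)}$ given the spins at distance $r$ or more. Likewise $\tanh h^r_{v\to w}$ is such a conditional mean of $X_{(v,\ell)}$, under the equivalent measure obtained by removing its bond to $(w,1-\ell)$. By backward martingale convergence and domination, these fields converge as $r\to\infty$, almost surely and in $L^2$. Call the limits $h^{(\ell)}$. They satisfy

$$h_o^{(\ell)}=b+\sum_{v\sim o}u_{K_{ov}}\big(h^{(1-\ell)}_{v\to o}\big). \tag{11}$$

The measure $\nu(\cdot|\mathrm{tail})$ is the Ising measure with these cavity fields. So far we have not used $\rho<1$.

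Now let $\sigma=\sigma(t_k)$. The fields $h^r$ on $G^+$ are admissible for $r\ge1$. Separating open and closed edges gives, in terms of the dynamics on $\mathcal T$,

$$\|\Gamma^nh^r-h^r\|^2=\mathbb E\sum_{v\sim o}(h^{r+n}_{v\to o}-h^r_{v\to o})^2+(c^+-c)\,\mathbb E(h_o^{r+n}-h_o^r)^2 .$$

For each even $n$, this vanishes as $k\to\infty$ and then $r\to\infty$. Proposition 3 therefore gives

$$\lim_{r\to\infty}\limsup_{k\to\infty}\mathbb E\sum_{v\sim o}\big(h^r_{v\to o}-\tilde h^r_v\big)^2=0, \tag{12}$$

where $\tilde h_v^r$ is the root field produced by running the dynamics on $\mathcal T_v$ alone, with the same seeds.

Given the degree of $o$ and its bonds, the pairs $(\mathcal T_v,\tilde h_v^r)$ are independent copies of $(\mathcal T,h_o^r)$. By (12) this passes to the limit: the pairs $(\mathcal T_v,h^{(\ell)}_{v\to o})$ are independent copies of $(\mathcal T,h_o^{(\ell)})$. The terms of (11) are thus independent given $\mathcal T$, and $|u_K'|\le|a|$ yields

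$$\mathbb E\operatorname{Var}(h_o^{(\ell)}|\mathcal T)\le\rho\;\mathbb E\operatorname{Var}(h_o^{(1-\ell)}|\mathcal T).$$

Both variances vanish. Hence $h_o^{(\ell)}=\phi_\ell(\mathcal T)$ and $h_{v\to o}^{(\ell)}=\phi_\ell(\mathcal T_v)$ for a cavity solution $\phi$. By unimodularity the second identity holds for the field from any vertex to its parent. So $\nu(\cdot|\mathrm{tail})=\nu^\phi$, which means that $\nu=\nu^\phi$ and that the tail is trivial.

A finite stretch of the root path after time $t_k$ is a local function of $\sigma(t_k)$ and fresh seeds. This gives convergence of the shifted path laws and the first formula in (6). The second follows from Lemma 2.

Finally let $\tilde P$ be even, and let $\phi,\phi'$ be two cavity solutions. Since $u_{-K}=-u_K$, the terms in the difference of their equations (4) are centred. Therefore

$$\mathbb E(\phi_\ell-\phi'_\ell)^2\le\rho\,\mathbb E(\phi_{1-\ell}-\phi'_{1-\ell})^2,$$

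and $\phi=\phi'$. The remaining claims follow because $(\phi_1,\phi_0)$ is also a solution, and so is $0$ when $b=0$. ∎

## 6. Finite systems at all times

In sections 6.1–6.3, $\tilde P$ is even, $\theta=0$ and $\rho<1$. We show that the finite system comes close to its equilibrium free energy density in a time independent of $N$. Monotonicity of the free energy then controls all later times.

### 6.1. A planted reference ensemble

We use the planting method [20]. The measure $\pi$ is proportional to $w_G(x)=\prod_{uv\in\hat G}(1+a_{uv}x_ux_v)$. With $\mathbb P$ the law of $G$ and $\Xi$ a normalization, define

$$Q(dG,x)=\Xi^{-1}\,\mathbb P(dG)\,4^{-N}w_G(x).$$

Call a bounded local function *tame* if it vanishes unless all degrees within its radius are below some constant. The following lemma is proved in appendix B.

**Lemma 5.** *For every tame $g$ and $\gamma>0$ there is $\alpha>0$ such that, for large $N$,*

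$$Q\Big(\Big|N^{-1}\sum_ig_i-\mathbb E\,\nu^0(g)\Big|>\gamma\Big)\le e^{-\alpha N}.$$

In particular, $Q$ converges locally to $\mathcal T$ with the state $\nu^0$.

Let $\mathbb P_t$ be the joint law of $(G,X(t))$, let $Q'$ be the graph marginal of $Q$, and put $\mathcal D_t=D(\mathbb P_t\|Q)$. Since $Q(\cdot|G)=\pi$, we have $\mathcal D_t=\overline{D_t}+D(\mathbb P\|Q')$. Thus $\mathcal D_t$ is non-increasing and bounds $\overline{D_t}$. From the definitions,

$$
\begin{aligned}
\mathcal D_t&=\log\Xi+N\log4-\overline{H(X(t))}-\mathbb E\log w_G(X(t)),\\
0\le D(Q'\|\mathbb P)&=-\log\Xi-N\log4+\mathbb E_QH(\pi)+\mathbb E_Q\log w_G .
\end{aligned}
$$

Adding the two lines gives

$$\mathcal D_t\le\big[\mathbb E_QH(\pi)-\overline{H(X(t))}\big]+\big[\mathbb E_Q\log w_G-\mathbb E\log w_G(X(t))\big]. \tag{13}$$

### 6.2. Comparison of entropies

For each $N$ and $t_*$, choose $t\in[t_*,2t_*)$ with $\overline{D_t-D_{t+1}}\le CN/t_*$. In this subsection, limits mean $N\to\infty$ followed by $t_*\to\infty$.

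By Theorem 2, $\mathbb P_t$ has the same local limit as $Q$. The bound $|\log(1\pm a)|\le2|K|$ provides uniform integrability, so the second bracket in (13) is $o(N)$.

For the first bracket we use the chain rule in random order, as in [21]:

$$H(X)=\int_0^1dp\sum_v\mathbb E_S\,H(X_v|X_{S_p\setminus v}). \tag{14}$$

Fix $p\in(0,1)$ and $r\ge1$, and write $S=S_p$. Let $B$ be the ball of radius $r$ around $v$, let $\partial B$ be its vertices at distance $r$, and put $A=(S\cap B)\setminus v$. In the state $\nu^0$, with $v=(o,0)$, define

$$\Sigma_r(p)=\mathbb E\,H(X_v|X_A),\qquad \Sigma'_r(p)=\mathbb E\,H(X_v|X_{A\cup\partial B}).$$

In the next two estimates we first keep only those $v$ for which $B$ is a tree, with degrees and couplings bounded by a constant. Every other $v$ contributes between $0$ and $\log2$. Their fraction vanishes when the constant is finally sent to infinity.

*Upper bound under $Q$.* A conditional entropy is at most the mean logarithmic loss of any predictor. Use the local predictor $\nu^0(X_v|X_A)$. The vertex average of $\mathbb E_QH(X_v|X_{S\setminus v})$ then has upper limit at most $\Sigma_r(p)$.

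*Lower bound under $\mathbb P_t$.* Let $\mu$ be the conditional law of $X_B$ given $G$ and $X_{S\setminus B}$. Further conditioning lowers entropy, so $H(X_v|X_{S\setminus v})$ is at least the mean of $H_\mu(X_v|X_{A\cup\partial B})$.

Let $\Psi(\mu)$ be the sum, over $z\in B\setminus\partial B$, of the defects of $\mu$ at $z$ given the rest of $B$. Its mean is

$$\sum_z\mathbb E_S\,d_t(z,S\cup B)\le p^{-|B|}\sum_z\mathbb E_S\,d_t(z,S).$$

Each $z$ lies in boundedly many retained balls. By Lemma 1 and the choice of $t$, the vertex average of $\mathbb E\Psi(\mu)$ tends to zero.

Put $\psi=-\log\pi(X_v|X_{A\cup\partial B})$, which is a local function. If $\Psi(\mu)=0$, then $\mu$ is Gibbs inside $B$ given $\partial B$, and so $H_\mu(X_v|X_{A\cup\partial B})=\mu(\psi)$. All these quantities are continuous in $\mu$ and the couplings, which range over a compact set. Hence, for every $\gamma>0$, there is $C_\gamma$ with

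$$|H_\mu(X_v|X_{A\cup\partial B})-\mu(\psi)|\le\gamma+C_\gamma\Psi(\mu).$$

By local convergence, the vertex average of $\mathbb E\,H(X_v|X_{S\setminus v})$ has lower limit at least $\Sigma_r'(p)$.

*The two bounds meet.* The difference $\Sigma_r-\Sigma_r'$ is the mean conditional mutual information $I(X_v;X_{\partial B}|X_A)$. Fixing $X_A$ leaves an Ising model with fields on a subtree. We bound its information by a recursion of the kind used for reconstruction on trees [22].

Let $I_z$ be the mutual information between $X_z$ and the spins of $\partial B$ in the subtree of $z$. The subtrees of the children $y$ are independent given $X_z$, so $I_z$ is at most the sum of the informations they supply separately.

A theorem of Ahlswede and Gács [23] states that a channel contracts relative entropy, and hence mutual information, by a factor equal to the supremum over input laws of the squared maximal correlation. For the channel from $X_y$ to $X_z$, the joint law is a two-spin Ising measure with some fields $h,h'$. Its squared correlation is $u_K'(h)u_K'(h')\le a_{yz}^2$. Consequently

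$$I_z\le\sum_ya_{yz}^2I_y,\qquad\text{and so}\qquad \Sigma_r(p)-\Sigma_r'(p)\le\rho^r\log2 .$$

Insert these estimates into (13) and (14), integrate over $p$ using Fatou's lemma, and let $r\to\infty$. Since $\mathcal D_t$ is non-increasing, we obtain

$$\lim_{t_*\to\infty}\limsup_{N\to\infty}\sup_{t\ge t_*}N^{-1}\mathcal D_t=0. \tag{15}$$

This proves (3).

### 6.3. Correlations at arbitrary times

Every event $F$ satisfies $\mathbb P_t(F)\le(\mathcal D_t+\log2)/\log(1/Q(F))$. Lemma 5, equation (15) and the symmetry among sites therefore give

$$\lim_{t_*\to\infty}\limsup_{N\to\infty}\sup_{t\ge t_*}\big|\mathbb E\,g_1(X(t))-\mathbb E\,\nu^0(g)\big|=0 \tag{16}$$

for tame $g$. This extends to every bounded local $g$, because the error from truncating degrees depends only on $G$.

Couple $(G,1)$ with $(\mathcal T,o)$. We show by induction on $k$ that, for arbitrary $N$-dependent times $0=t_0\le t_1\le\dots\le t_k$,

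$$\mathbb E\,\big|\langle\sigma_1(t_1)\cdots\sigma_1(t_k)\rangle_G-\langle\sigma_o(t_1)\cdots\sigma_o(t_k)\rangle_{\mathcal T}\big|\to0 .$$

The case $k=0$ is trivial. Passing to a subsequence, we may assume that each gap $t_j-t_{j-1}$ is constant or diverges. If none diverges, the claim follows from locality.

Otherwise let $t_j-t_{j-1}$ be the last diverging gap. Let $g^s$ be the conditional mean of $\sigma(t_j)\cdots\sigma(t_k)$ at the root, given the configuration at time $t_j-2s$. It is a local function that does not depend on $N$. Also $\bar g=\nu^0(g^0)$ is a local function of the graph, because the marginal of $\nu^0$ on a ball depends only on that ball.

By Lemma 2 and tail triviality, $\mathbb E\,\nu^0(|g^s-\bar g|)\to0$ as $s\to\infty$. For fixed $s$, this quantity is the limit of the mean of $|g^s-\bar g|$ at time $t_j-2s$. That holds on $G$ by (16), and on $\mathcal T$ by Theorem 2.

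By the Markov property, we may thus replace $\sigma(t_j)\cdots\sigma(t_k)$ by $\bar g$ in both systems, with vanishing error. The two values of $\bar g$ agree with probability tending to one, and the induction hypothesis applies to the remaining product. This completes the proof of Theorem 1(a). ∎

### 6.4. Breakdown for $\rho>1$

Let $\theta=0$ and $\rho>1$. Suppose that $\Delta_N^{(2)}\to0$ along a subsequence. Along a further subsequence, the equilibrium measures $\pi$ converge locally. Given $\mathcal T$, the limit is a Gibbs measure $\nu$ that is symmetric between the layers. Put $v=(o,0)$ and

$$q=\mathbb E\big[\nu(X_v|\mathrm{tail})^2\big].$$

We first show that $q>0$. If $q=0$, unimodularity implies that all magnetizations of $\nu(\cdot|\mathrm{tail})$ vanish. The two cavity fields $h,h'$ on any edge, constructed in section 5.2, then satisfy $h+u_K(h')=h'+u_K(h)=0$. Hence $|h|\le a^2|h|$, so all cavity fields vanish and $\nu=\nu^0$.

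We now use the Kesten–Stigum estimator [22],

$$Z_r=\rho^{-r}\sum_{z:\,d(v,z)=r}\Big(\prod_{e\text{ on the path from }v\text{ to }z}a_e\Big)X_z .$$

Under $\nu^0$, the products of the two spins on each edge are independent, with means $a_e$. Decomposing at the root gives

$$\mathbb E\,X_vZ_r=1,\qquad \mathbb E Z_{r+1}^2=1+\rho^{-1}\mathbb EZ_r^2 .$$

Thus $\mathbb EZ_r^2\le\rho/(\rho-1)$. Cauchy–Schwarz and backward martingale convergence give $q\ge1-1/\rho$, contrary to $q=0$.

Let $C_N^{\rm eq}(s)$ be the disorder-averaged equilibrium autocorrelation at lag $s$. Compare two sizes with the same function $C(t,t+2s)$, and let $t\to\infty$. This gives

$$|C_N^{\rm eq}(2s)-C_{N'}^{\rm eq}(2s)|\le\Delta_N^{(2)}+\Delta_{N'}^{(2)} .$$

Let $N'\to\infty$ along the subsequence, and then $s\to\infty$. The first correlation tends to zero, because the finite chain is ergodic and symmetric under spin reversal. The second tends to $q$ by Lemma 2. So $\Delta_N^{(2)}\ge q>0$ for every $N$, which is a contradiction. This proves Theorem 1(b). ∎

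## 7. Discussion

For spin glasses with even bond distribution on symmetric Poissonian graphs, in zero field, the dynamical theory of [4] gives the single-site correlations uniformly in time throughout the region $\rho<1$. There the limits $N\to\infty$ and $t\to\infty$ may be taken in either order, or together at any relative speed. Uniform validity is lost for $\rho>1$. For general bonds and constant fields with $\rho<1$, the RS equation follows from the dynamics without an ansatz or an expansion in $1/c$.

Our arguments give no rate of convergence, and they do not cover the line $\rho=1$. For bond distributions that are not even, Theorem 2 does not say which cavity solution is selected, nor that all subsequences select the same one. Uniform validity for finite systems with biased bonds or in a field is not proved here. Finally, section 4 uses detailed balance, so partly asymmetric graphs require a different approach.

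## Appendix A. Proof of Lemma 4

*Regular vertices.* Let $U_k(z)$ be the sum, over non-backtracking paths of $k$ edges starting at $z$, of the product of $a^2$ over all edges but the last. Put $U_0=1$ and $\rho_j=c^+\langle a^{2j}\rangle_J$. Then $\rho_j\le\rho^+<1$ and $\rho_j\to0$.

On the limiting tree, for $k\ge1$, the variable $U_{k+1}$ is compound Poisson with $j$th cumulant $\rho_j\mathbb EU_k^j$. Its $j$th moment is this cumulant plus products of lower cumulants of total order $j$. Induction on $j$ therefore shows that, for $\vartheta>0$,

$$\rho_j<\vartheta^j\ \text{ for all }j\le m\quad\Longrightarrow\quad\mathbb EU_k^m\le C\vartheta^{mk}\ \text{ for all }k. \tag{A.1}$$

For any $\gamma\in(0,1)$, the choice $\vartheta=\gamma^{1/m}$ is allowed once $m$ is large. For $j+k\ge n$, the Markov and Cauchy–Schwarz inequalities then give

$$\mathrm{Prob}[U_jU_k>n^{-4}]\le Cn^{2m}\gamma^{n/2}.$$

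Applying (A.1) with $a$ replaced by $1$ shows that the size of a ball of radius $r$ has $m$th moment at most $C_m(c^++1)^{mr}$.

Call $z$ *regular* if the following two conditions hold:

- its ball of radius $2n+2$ is a tree with at most $M$ vertices;
- $U_j(z)U_k(z)\le n^{-4}$ whenever $j+k\in\{n,n+1\}$.

If $C_0$ is large, the limiting probability of being irregular decays faster than any exponential in $n$. Call a directed edge *good* if every vertex within distance $n+1$ of its head is regular. Property 1 is immediate. The number of edges spoiled by one irregular vertex has second moment $e^{O(n)}$, so Cauchy–Schwarz gives property 2.

*Small subgraphs are almost forests.* Put $\gamma_n=1/(4n+4)$ and $l=\lceil(1+\gamma_n)k\rceil$. The expected number of sets of $k\le N/M$ vertices spanning at least $l$ edges is at most

$$\binom Nk\binom{\binom k2}{l}\Big(\frac{c^+}N\Big)^l\le\big[C(k/N)^{\gamma_n}\big]^k ,$$

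where $C$ depends only on $c^+$. For large $C_0$ the bracket is at most $\frac12$, and the sum over $k$ tends to zero. With high probability there is no such set. If there is one, we declare all edges bad, which does not affect property 2.

For property 3 it suffices to bound $\zeta'\cdot\Lambda\zeta$ for non-negative $\zeta,\zeta'$. This is a sum of contributions of paths from the support of $\zeta$ to good edges. The union of these paths has at most $N/M$ vertices, all of them regular. Its cycles therefore have length greater than $4n+4$.

A connected subgraph of this union that is not a tree, with $k$ vertices and $l\ge k$ edges, thus has cycle rank

$$l-k+1\le\gamma_nk+1\le l/(2n+2).$$

Summing over components, any $l$ edges of the union have cycle rank at most $l/(2n+2)$.

Let the *load* of an edge be the total contribution of the paths through it. The loads sum to $(n+1)\,\zeta'\cdot\Lambda\zeta$. Add the edges in order of decreasing load, discarding each edge that closes a cycle. Among the first $l$ edges, at most $l/(2n+2)$ are discarded. Summation by parts shows that the discarded load is at most $\frac12\zeta'\cdot\Lambda\zeta$. Paths inside the remaining forest therefore account for at least half of $\zeta'\cdot\Lambda\zeta$.

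*The bound on a forest.* We follow Haagerup's argument for free groups [24]. Root each tree of the forest. A path $v_0,\dots,v_{n+1}$ takes $j$ steps towards the root and then moves away from it, for some $0\le j\le n+1$.

For fixed $j$, the vertex $z=v_{\min(j,n)}$ is determined by the first edge of the path, and also by the last. The matrix of these paths therefore splits into blocks indexed by $z$, with disjoint rows and disjoint columns. The squared Hilbert–Schmidt norm of a block is at most $U_j(z)U_{n+1-j}(z)$ for $j\le n$, and at most $U_n(z)$ for $j=n+1$. Since $z$ is regular, each of the $n+2$ matrices has operator norm at most $n^{-2}$. Hence

$$\zeta'\cdot\Lambda\zeta\le2(n+2)n^{-2}|\zeta'|_2|\zeta|_2\le(4/n)|\zeta'|_2|\zeta|_2 .\qquad∎$$

## Appendix B. Proof of Lemma 5

Let $\chi_i=x_{(i,0)}x_{(i,1)}$ and $\bar\chi=N^{-1}\sum_i\chi_i$. Since $\tilde P$ is even,

$$\overline{w_G(x)}=\prod_{i<j}(1+\rho\chi_i\chi_j/N)\le e^{N\rho\bar\chi^2/2}.$$

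Expanding the product and averaging over $x$ shows that $\Xi\ge1$.

Let $\mathsf p$ be the empirical law of the four-valued types $(x_{(i,0)},x_{(i,1)})$, and let $\mathsf u$ be the uniform law. Pinsker's inequality gives $D(\mathsf p\|\mathsf u)\ge\bar\chi^2/2$. Each value of $\mathsf p$ thus has $Q$-probability at most $e^{-N(1-\rho)D(\mathsf p\|\mathsf u)}$. There are polynomially many values, so $\mathsf p$ is close to $\mathsf u$ except with exponentially small probability.

Given $x$, the pairs $ij$ are independent under $Q$. A pair carries an edge with bond in $dJ$ with probability

$$\frac cN\,\tilde P(dJ)\,\frac{(1+ax_{(i,0)}x_{(j,1)})(1+ax_{(i,1)}x_{(j,0)})}{1+\rho\chi_i\chi_j/N}.$$

The local limit is a multi-type Poisson tree that depends continuously on $\mathsf p$. At $\mathsf p=\mathsf u$ it is $\mathcal T$ with the state $\nu^0$. So the conditional mean of $N^{-1}\sum_ig_i$ is within $\gamma/2$ of $\mathbb E\,\nu^0(g)$ when $\mathsf p$ is close to $\mathsf u$ and $N$ is large.

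Because $g$ is tame, changing one pair changes $\sum_ig_i$ by at most a constant. Indeed, an affected site must be joined to that pair, before or after the change, by a short path of bounded degrees. Exposing the pairs one at a time gives a martingale with bounded increments, each of conditional variance $O(1/N)$. The total conditional variance is $O(N)$. Bernstein's inequality for martingales then bounds the probability of a deviation $\gamma N/2$ by $e^{-\alpha'N}$, for some $\alpha'>0$. ∎
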